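# Exact Limits of Fixed-Probe Skew-Symmetry Constraints for Learning the Inertia of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skew symmetry of $\dot M-2C$ has recently been used to guide neural estimates of the inertia matrix $M$ and the centripetal-Coriolis matrix $C$, by testing the relation against one constant probe vector. This paper determines how far such probes can reduce the worst-case mean square error in $M$ as the number $N$ of samples grows. The setting is a revolute system with $n\ge2$ joints, exact kinematic measurements, Gaussian torque noise, an inertia of Sobolev smoothness $s>n/2+2$, and a Lipschitz $C$ that is not assumed to be linear in the velocity. Consider first fewer than $n(n+1)/2$ probes. If the sampled velocities have a bounded conditional density and $s>n/2+9$, the probes give no asymptotic improvement. If the velocities are chosen freely, the probes give only a constant factor, which is determined exactly: one probe is worth a doubling of the data for two joints, and less than 6% more data for six. In contrast, a suitable set of $n(n+1)/2$ probes, or the single probe $\dot q$, improves the rate from $N^{-2s/(2s+n)}$ to $N^{-2s/(2s+n-2)}$ for $n\ge3$, and to $(\log N)/N$ for $n=2$. Full knowledge of the Lagrangian structure cannot improve this order.

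## 1 Introduction

Physics-informed models of Euler-Lagrange systems assign separate function approximators to the terms of the dynamics [1], [2]. The individual estimates can then be required to satisfy known identities. Hart, Makumi, Kamalapurkar, and Dixon [3] add to a Lyapunov-based adaptation law a prediction error built from $\xi^\top(\dot M-2C)\xi=0$, where $\xi$ is one constant vector, called a *probe* here. Their theorem concerns convergence of the tracking and prediction errors. The benefit for the individual estimates is assessed by simulation, which shows a 4.84% improvement in the inertia estimate of a two-link arm. It is left open how large this benefit can be, and whether it depends on the number and choice of probes.

Related structure has long been used in parametric identification. The power balance underlies the method in [4], and energy-based observations are reported to improve parameter estimates in [5]. Excitation design is treated in [6]. The result in [7] characterizes the Coriolis matrices that are compatible with given dynamics and the full skew-symmetry property. These works do not quantify the value of a partially imposed identity when the terms of the dynamics are unknown functions.

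Nonparametric rates for regression under a known differential equation are obtained in [8], [9]. In those results the equation constrains the regression function itself. A probe instead relates $M$ to a second unknown function, which can absorb the constraint. The closest statistical results are [10], [11], which show that measured derivatives reduce the effective dimension of a regression problem. In particular, [11] obtains the rate $(\log N)/N$ in two variables for tensor-product classes. Both works take the derivative data as given, whereas the question here is whether torque data and a probe supply such data.

This paper answers that question for the inertia matrix, under the measurement model of Section 2. The key step is an explicit modification of $C$ that satisfies any incomplete set of probes and changes the torque only near a quadric in velocity space. Three results are obtained, each with matching upper and lower bounds that allow adaptive excitation and arbitrary estimators.

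1. If the velocities have a bounded conditional density and $s>n/2+9$, an incomplete probe set leaves the asymptotic minimax risk unchanged, including its constant (Theorem 1).
2. Under unrestricted excitation, an incomplete set multiplies the effective sample size by a constant given by a finite-dimensional design problem. The problem is solved in closed form for one probe (Theorem 2).
3. A complete set, or the probe $\xi=\dot q$, removes two dimensions from the rate, up to a logarithm when $n=2$. This order is optimal even for frictionless Lagrangian systems (Theorem 3).

The linear filter and Gaussian prior used for the exact constants are Pinsker's [12]; see also [13, Ch. 3], and [14] for regression with sequential design. The design criterion is the classical A-criterion [15].

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Let $n\ge2$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. The space of symmetric $n\times n$ matrices is $\mathbb S$, with dimension $d_n\triangleq n(n+1)/2$. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, with volume $\omega_n$. The configuration space $\mathbb T\triangleq(\mathbb R/2\pi\mathbb Z)^n$ carries the uniform probability measure. Limits are taken as $N\to\infty$, and $f_N\sim g_N$ means $f_N/g_N\to1$. The symbol $c$ denotes positive constants that do not depend on $N$, the frequency, or the plant.

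The functions $\phi_k(q)\triangleq\cos(k^\top q)+\sin(k^\top q)$, $k\in\mathbb Z^n$, form an orthonormal basis of $L^2(\mathbb T)$ and satisfy
$$\nabla\phi_k=k\,\phi_{-k},\qquad \phi_k^2+\phi_{-k}^2=2. \tag{1}$$
For $K=\sum_kK_k\phi_k$, let $|K|_s^2\triangleq\sum_k\|k\|^{2s}\|K_k\|^2$. Suppose that $s>n/2+2$ and that $K_k=0$ for $\|k\|<r$, where $r\ge1$. The Cauchy-Schwarz inequality gives
$$\|K\|_{C^j}\le c\,r^{j+n/2-s}|K|_s,\qquad j=0,1,2. \tag{2}$$
For bounded piecewise continuous $f$, convergence of Riemann sums gives, as $R\to\infty$,
$$R^{-n}\sum_{\|k\|<R}f(\|k\|/R)\to n\omega_n\int_0^1f(u)u^{n-1}du. \tag{3}$$

### 2.2 Model Dynamics and Probe Constraints

The torque needed at position $q$, velocity $v$, and acceleration $a$ is
$$\tau(q,v,a)\triangleq M(q)a+C(q,v)v+G(q)+F(v). \tag{4}$$
The tuple $(M,C,G,F)$ is called a *plant*, and $\dot M(q,v)\triangleq\sum_iv_i\,\partial M/\partial q_i$.

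**Assumption 1.** There are known constants $s>n/2+2$, $L,B>0$, and $m_2>m_1>0$ with the following properties. The inertia $M:\mathbb T\to\mathbb S$ satisfies $m_1I\preceq M\preceq m_2I$ and $|M|_s\le L$. The functions $C$, $G$, and $F$ are bounded by $B$ and are $B$-Lipschitz on $\mathbb T\times\mathbb B$, $\mathbb T$, and $\mathbb B$, respectively.

As in the network architecture of [3], $C$ is a general function of position and velocity. By (2), $\tau$ is bounded and Lipschitz on $\mathbb X\triangleq\mathbb T\times\mathbb B\times\mathbb B$, uniformly over all plants satisfying Assumption 1.

For a finite set $\Xi=\{\xi_1,\dots,\xi_m\}$ of unit vectors, let $\mathcal P_\Xi$ be the class of plants that satisfy Assumption 1 and
$$\xi_j^\top\big(\dot M(q,v)-2C(q,v)\big)\xi_j=0\quad\text{for all } q,\ v,\ j. \tag{5}$$
The prediction error in [3] is constructed from (5) with $m=1$. Here the learner is granted (5) exactly and at every state. The class $\mathcal P_\emptyset$ is the baseline without skew-symmetry information.

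Define the unprobed subspace
$$\mathcal U_\Xi\triangleq\{A\in\mathbb S:\xi_j^\top A\xi_j=0\text{ for all }j\}.$$
The set $\Xi$ is *complete* if $\mathcal U_\Xi=\{0\}$, and *incomplete* otherwise. Every set with $m<d_n$ is incomplete. The $d_n$ vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, form a complete set.

Two further classes of plants satisfying Assumption 1 are used. The class $\mathcal P_{\rm vel}$ is defined by the velocity probe, $v^\top(\dot M-2C)v=0$. The class $\mathcal P_{\rm EL}$ is defined by $G=F=0$ and the Christoffel choice
$$C=\tfrac12\big(\dot M+D-D^\top\big),\qquad D\triangleq\partial(Mv)/\partial q. \tag{6}$$
For complete $\Xi$, (5) says that $\dot M-2C$ is skew symmetric. Hence $\mathcal P_{\rm EL}\subseteq\mathcal P_\Xi\subseteq\mathcal P_{\rm vel}$.

### 2.3 Measurement Model and Estimation Objective

At each step $t=1,\dots,N$, a *strategy* selects $x_t=(q_t,v_t,a_t)\in\mathbb X$, possibly at random and as a function of the earlier data. It then observes
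$$y_t=\tau(x_t)+\sigma w_t,$$
where $\sigma>0$ is known and $w_t$ is standard Gaussian in $\mathbb R^n$, independent of $x_t$ and the past. After $N$ steps the strategy returns an estimate $\widehat M$. Any sequence of such points can be interpolated, at a fixed sampling period, by a smooth reference whose derivative bounds do not depend on $N$. The model therefore describes an inner loop that tracks its reference exactly, with noisy torque readings.

For $\kappa\in[1,\infty)$, a strategy is *$\kappa$-diffuse* if, for every history, the conditional law of $v_t$ is at most $\kappa$ times the uniform law on $\mathbb B$. The value $\kappa=\infty$ imposes no restriction. The objective is to determine the minimax risk
$$\mathcal R_N(\mathcal P,\kappa)\triangleq\inf_{\kappa\text{-diffuse strategies}}\ \sup_{\mathcal P}\ \mathbb E\,\|\widehat M-M\|_{L^2}^2 .$$
The infimum covers every network architecture and adaptation law that uses these data.

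**Remark 1.** Attention is restricted to $M$ because a single probe does not make $C$ identifiable. Let $u\ne0$ be orthogonal to $\xi$, and let $\Omega\neq0$ be skew symmetric. Adding $u(\Omega v)^\top$ to $C$ changes neither (4) nor (5). For $n\ge3$, even full skew symmetry does not determine $C$ [7].

## 3 Probe Absorption and Estimation Laws

### 3.1 Absorption of an Incomplete Probe Set

Let $\Xi$ be incomplete. Fix $U\in\mathcal U_\Xi$ with $\|U\|=1$, and fix $\delta\in(0,1]$. Define
$$p(v)\triangleq v^\top Uv,\qquad g(v)\triangleq\frac{p(v)}{\max\{p(v)^2,\delta^2\}},\qquad\chi(v)\triangleq1-p(v)g(v).$$
Then $0\le\chi\le1$, and $\chi(v)=0$ whenever $|p(v)|\ge\delta$.

**Lemma 1.** Let $M:\mathbb T\to\mathbb S$ be twice continuously differentiable and let $C$ be Lipschitz. Set $b\triangleq(\frac12\dot M-C)v$ and
$$C^\delta\triangleq\tfrac12\dot M-g\,\big[(v^\top b)U+bv^\top U-Uvb^\top\big]. \tag{7}$$

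(a) $C^\delta$ is Lipschitz, the pair $(M,C^\delta)$ satisfies (5), and $C^\delta v=Cv+\chi b$.

(b) If $C=0$, the supremum and the Lipschitz constant of $C^\delta$ are at most $c\big(\delta^{-2}\|\nabla M\|_\infty+\delta^{-1}\|\nabla^2M\|_\infty\big)$.

(c) The set $\{v\in\mathbb B:|p(v)|<\delta\}$ has volume at most $c\sqrt\delta$.

**Proof.** The matrix $bv^\top U-Uvb^\top$ is skew symmetric and $\xi_j^\top U\xi_j=0$, which gives (5). Applying the bracket in (7) to $v$ yields
$$(v^\top b)Uv+p\,b-(b^\top v)Uv=p\,b .$$
Hence $C^\delta v=Cv+b-gp\,b=Cv+\chi b$. The Lipschitz claims follow from the product rule, since $|g|\le\delta^{-1}$ and $g$ is $2\delta^{-2}$-Lipschitz on $\mathbb B$.

For (c), $U$ has an eigenvalue $\lambda$ with $|\lambda|\ge n^{-1/2}$. On each line parallel to the corresponding eigenvector, $p$ equals $\lambda u^2$ plus a constant, where $u$ is the coordinate along the line. The set $|p|<\delta$ therefore meets the line in length at most $2\sqrt{2\delta/|\lambda|}$. Fubini's theorem completes the proof. ∎

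The lemma has an exact finite-sample consequence, whichever plant generated the data.

**Corollary 1.** Let $\Xi$ be incomplete, and suppose that every nonzero sampled velocity satisfies $p(v_t)\ne0$. Fix a twice continuously differentiable $\widehat M$, and fix $\widehat G$ and $\widehat F$. Consider a cost that depends on $\widehat C$ only through the torques predicted at the samples. Its infimum over all Lipschitz $\widehat C$ is unchanged by adding any nonnegative penalty that vanishes when $(\widehat M,\widehat C)$ satisfies (5).

**Proof.** Choose $\delta$ below every nonzero $|p(v_t)|$. Replacing $\widehat C$ by $\widehat C^\delta$ preserves the predicted torques and makes the penalty zero. ∎

For one probe, $U$ can be taken proportional to $I-\xi\xi^\top$. With an unrestricted Coriolis model, the penalty can then affect the best-fitting inertia only if some sampled velocity is exactly parallel to $\xi$.

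### 3.2 Excitation Design

Let $\mathcal U\ne\{0\}$ be a subspace of $\mathbb S$, and let $P$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal U$. For $\Sigma\succeq0$, define a self-adjoint operator on $\mathcal U$ by $\mathcal A_\Sigma A\triangleq P(A\Sigma)$. If $\Sigma=\mathbb E\,aa^\top$, then $\langle A,\mathcal A_\Sigma A\rangle=\mathbb E\|Aa\|^2$. The operator is linear in $\Sigma$, and $\mathcal A_I$ is the identity. Define
$$V(\mathcal U)\triangleq\min\big\{\operatorname{tr}\mathcal A_\Sigma^{-1}:\Sigma\succeq0,\ \operatorname{tr}\Sigma=1\big\}, \tag{8}$$
where singular operators are assigned the value $+\infty$. The minimum is attained by compactness and lower semicontinuity. A minimizer is denoted by $\Sigma_*$, and $\mathcal A_*\triangleq\mathcal A_{\Sigma_*}$. By homogeneity,
$$\operatorname{tr}\mathcal A_\Sigma^{-1}\ge V(\mathcal U)/\operatorname{tr}\Sigma\quad\text{for all nonzero }\Sigma\succeq0. \tag{9}$$

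**Lemma 2.** The baseline value is $V_0\triangleq V(\mathbb S)=n^2(n+1)/2$, attained at $\Sigma=I/n$. With $\rho\triangleq\dim\mathcal U/d_n$,
$$\rho^2\le V(\mathcal U)/V_0\le\rho .$$
For a single probe, $V(\mathcal U_\Xi)=V_1$, where
$$V_1\triangleq\begin{cases}3,&n=2,\\[2pt] \frac{n-1}{2}\big(2+\sqrt{n(n-2)}\big)^2,&n\ge3.\end{cases} \tag{10}$$

**Proof.** Let $d=\dim\mathcal U$. The choice $\Sigma=I/n$ gives $V(\mathcal U)\le nd$.

Suppose that $\Sigma$ has eigenvalues $\lambda_i$ with sum one. On $\mathbb S$, the operator $\mathcal A_\Sigma$ has eigenvalues $(\lambda_i+\lambda_j)/2$, $i\le j$, so its trace is $(n+1)/2$. Its compression to $\mathcal U$ has no larger trace. The arithmetic-harmonic mean inequality then gives $V(\mathcal U)\ge2d^2/(n+1)$. The two bounds coincide when $d=d_n$, and the first two claims follow.

For one probe, rotate coordinates in (8) so that $\xi=e_1$. The objective is convex in $\Sigma$ and invariant under orthogonal maps that preserve the line through $e_1$. By averaging, it suffices to consider $\Sigma=\operatorname{diag}(\lambda_1,\lambda,\dots,\lambda)$. With $z\triangleq\lambda_1+\lambda$, the problem is to minimize
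$$\frac{2(n-1)}{z}+\frac{n(n-1)}{2\lambda}\quad\text{subject to}\quad z+(n-2)\lambda=1,\quad z\ge\lambda>0 .$$
For $n=2$ the minimum is $3$, at $z=\lambda=1$. For $n\ge3$, the Cauchy-Schwarz inequality gives the value in (10) as a lower bound. Equality holds when $z/\lambda=2\sqrt{(n-2)/n}$, which is feasible because this ratio is at least one. ∎

Let $\mu$ be the law on $\mathbb X$ under which $q$, $v$, and $a$ are independent, $q$ and $v$ are uniform, and $a=\pm u_i$ with probability $\lambda_i/2$ each. Here $(\lambda_i,u_i)$ are the orthonormal eigenpairs of $\Sigma_*$. Thus $\mathbb Ea=0$ and $\mathbb E\,aa^\top=\Sigma_*$. Independent sampling from $\mu$ is $1$-diffuse.

### 3.3 Fixed-Probe Estimation Law

For $\nu>0$, define a bandwidth $R$ and a risk level $\Pi$ by
$$R^{2s+n}\triangleq\frac{(s+n)(2s+n)L^2}{ns\,\omega_n\nu},\qquad\Pi(\nu)\triangleq\frac{s\,\omega_n}{s+n}\,\nu R^n. \tag{11}$$
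Equivalently,
$$\Pi(\nu)=\Big(\frac{(2s+n)L^2}{n}\Big)^{\frac n{2s+n}}\Big(\frac{s\,\omega_n\nu}{s+n}\Big)^{\frac{2s}{2s+n}} .$$

**Lemma 3.** Let $\Xi$ be incomplete and let $\nu=\sigma^2V(\mathcal U_\Xi)/N$. There is a strategy whose risk on $\mathcal P_\Xi$ is at most $(1+o(1))\Pi(\nu)$. For $\Xi=\emptyset$, the strategy is $1$-diffuse.

**Proof.** Let $\mathcal U=\mathcal U_\Xi$, $V=V(\mathcal U)$, and $N_1=\lceil N/\sqrt R\,\rceil$. Then $N_1\to\infty$ and $N_1=o(N)$. Three independent batches of samples are used, and all bounds below are uniform over $\mathcal P_\Xi$.

*Pilot estimate.* Draw $N_1$ samples from $\mu$. Partition $\mathbb X$ into at most $ch^{-3n}$ cells of diameter at most $h=N_1^{-1/(3n+2)}$. On each cell, let $\bar\tau$ be the average of the responses, or zero if the cell has no sample. A cell with $\ell$ samples has mean square error at most $c(h^2+1/(1+\ell))$. If its mass is $\pi>0$, then $\ell$ is binomial and $\mathbb E[1/(1+\ell)]\le1/(N_1\pi)$. Therefore
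$$\mathbb E\int\|\bar\tau-\tau\|^2d\mu\le c\,(h^2+h^{-3n}/N_1)\to0 .$$

*Unprobed components.* Draw $N_2=N-(2m+1)N_1$ further samples from $\mu$. Define $Z_k(x,y)\triangleq\phi_k(q)\,\mathcal A_*^{-1}P(ya^\top)$ and
$$Y_k'\triangleq\int Z_k(x,\bar\tau(x))\,d\mu+\frac1{N_2}\sum_tZ_k\big(x_t,\,y_t-\bar\tau(x_t)\big).$$
Since $a$ is centered and independent of $(q,v)$, the terms $C$, $G$, and $F$ average out. Conditionally on the pilot, $Y_k'$ thus has mean $\mathcal QM_k$, where
$$\mathcal QA\triangleq\mathcal A_*^{-1}P(A\Sigma_*).$$
The covariance of $P(w_ta_t^\top)$ is $\mathcal A_*$, and $\mathbb E\phi_k^2=1$. Consequently, uniformly in $k$,
$$\mathbb E\|Y_k'-\mathcal QM_k\|^2\le\frac1{N_2}\Big(\sigma^2V+c\,\mathbb E\!\int\|\bar\tau-\tau\|^2d\mu\Big)=(1+o(1))\,\nu. \tag{12}$$
The map $\mathcal Q$ is the identity on $\mathcal U$, which is the common kernel of the functionals $A\mapsto\xi_j^\top A\xi_j$. Hence there are fixed matrices $E_j\in\mathbb S$ such that
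$$A=\mathcal QA+\sum_j(\xi_j^\top A\xi_j)E_j\quad\text{for all }A\in\mathbb S .$$

*Probed components.* Let $\theta_{jk}\triangleq\xi_j^\top M_k\xi_j$. In the following samples $q$ is uniform and $\varsigma$ is an independent uniform sign. For each $j$, take $N_1$ samples with $(v,a)=(0,\varsigma\xi_j)$. For these samples,
$$\mathbb E[\varsigma\,\phi_k(q)\,\xi_j^\top y]=\theta_{jk}.$$
Take another $N_1$ samples with $(v,a)=(\frac{1+\varsigma}2\xi_j,0)$. By (1) and (5),
$$\xi_j^\top\big[\tau(q,\xi_j,0)-\tau(q,0,0)\big]=\tfrac12\sum_l(l^\top\xi_j)\theta_{jl}\,\phi_{-l}(q)+\xi_j^\top\big[F(\xi_j)-F(0)\big].$$
The last term does not depend on $q$. For $k\neq0$, these samples therefore satisfy
$$\mathbb E[4\varsigma\,\phi_{-k}(q)\,\xi_j^\top y]=(k^\top\xi_j)\,\theta_{jk}.$$

Use the first sample mean when $|k^\top\xi_j|\le1$. Otherwise use the second, divided by $k^\top\xi_j$. The resulting estimate $\hat\theta_{jk}$ is unbiased, with variance at most $cN_1^{-1}\min\{1,(k^\top\xi_j)^{-2}\}$. Each slab $i\le k^\top\xi_j<i+1$ contains at most $cR^{n-1}$ lattice points with $\|k\|<R$. Summing over slabs gives
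$$\sum_{\|k\|<R}\operatorname{Var}\hat\theta_{jk}\le cR^{n-1}/N_1=o(\nu R^n). \tag{13}$$

*Filtering.* The matrix $Y_k\triangleq Y_k'+\sum_j\hat\theta_{jk}E_j$ is unbiased for $M_k$. Set
$$\widehat M\triangleq\sum_{\|k\|<R}\big(1-(\|k\|/R)^s\big)Y_k\phi_k .$$
The squared bias is at most $L^2R^{-2s}$. By (3), (12), (13), and independence of the batches, the variance is at most
$$(1+o(1))\frac{2s^2\omega_n}{(s+n)(2s+n)}\,\nu R^n .$$
By (11), these two terms equal $\frac n{2s+n}\Pi(\nu)$ and $(1+o(1))\frac{2s}{2s+n}\Pi(\nu)$, respectively. When $\Xi=\emptyset$, all samples are drawn from $\mu$. ∎

### 3.4 Velocity-Probe Estimation Law

Define
$$\Psi_N\triangleq\begin{cases}(\log N)/N,&n=2,\\ N^{-2s/(2s+n-2)},&n\ge3.\end{cases}$$
The next proof uses the ellipticity of the symmetrized derivative, a standard fact in tensor tomography [16], in an elementary form.

**Lemma 4.** There is a $1$-diffuse strategy whose risk on $\mathcal P_{\rm vel}$ is at most $c\Psi_N$ for $N\ge2$.

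**Proof.** Draw all samples from $\mu$ with $\Sigma_*=I/n$. The sample mean $Y_0$ of $\frac n2(ya^\top+ay^\top)$ is unbiased for $M_0$, with variance at most $c/N$.

Let $k\ne0$. On $\mathcal P_{\rm vel}$, $v^\top Cv=\frac12v^\top\dot Mv$. Using (1), $\mathbb Ea=0$, and $\mathbb E\phi_{-k}=0$,
$$\mathbb E\big[2\phi_{-k}(q)\,v^\top y\,\big|\,v\big]=(k^\top v)\,v^\top M_kv+2v^\top G_{-k}. \tag{14}$$
Let $\psi(v)$ collect an orthonormal basis of the polynomials of degree at most three, for the uniform law on $\mathbb B$. The sample mean of $2\phi_{-k}(q)(v^\top y)\psi(v)$ is an unbiased estimate of the coordinates of the polynomial (14). Its variance is at most $c/N$.

For a unit vector $u$, consider the linear map that sends $(A,z)\in\mathbb S\times\mathbb R^n$ to the polynomial $(u^\top v)\,v^\top Av+v^\top z$. The two terms have different degrees, and a product of nonzero polynomials is nonzero, so the map is injective. By compactness of the unit sphere, its pseudoinverse is bounded uniformly in $u$.

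Apply this pseudoinverse with $u=k/\|k\|$, keep the matrix component, and divide by $\|k\|$. The result $Y_k$ is unbiased for $M_k$, with variance at most $c/(N\|k\|^2)$. With $R=N^{1/(2s+n-2)}$, the estimate $\sum_{\|k\|<R}Y_k\phi_k$ has risk at most
$$L^2R^{-2s}+\frac cN\Big(1+\sum_{0<\|k\|<R}\|k\|^{-2}\Big)\le c\Psi_N .\qquad∎$$

## 4 Minimax Analysis

All three lower bounds follow from one lemma. In it, $\eta_k$ bounds the information about the $k$th inertia coefficient that is carried by the Coriolis torque. Let $m_0\triangleq(m_1+m_2)/2$.

**Lemma 5.** Fix a class $\mathcal P$ of plants satisfying Assumption 1, a value of $\kappa$, and a nonzero subspace $\mathcal U\subseteq\mathbb S$. Let $\nu=\sigma^2V(\mathcal U)/N$. For each $N$, let $\Lambda=-\Lambda$ be a finite subset of $\mathbb Z^n\setminus\{0\}$, with weights $\alpha_k=\alpha_{-k}>0$ and $\eta_k\ge0$. Let $K\mapsto C[K]$ be a linear map on the fields $K=\sum_{k\in\Lambda}K_k\phi_k$ with $K_k\in\mathcal U$. Suppose that the following hold for all large $N$.

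(i) The plant $(m_0I+K,C[K],0,0)$ belongs to $\mathcal P$ whenever $|K|_s\le L$.

(ii) $C[A\phi_k](q,v)\,v=\phi_{-k}(q)\,b_k(v)A$ for linear maps $b_k(v):\mathcal U\to\mathbb R^n$ with $b_{-k}=-b_k$. Moreover, $\mathbb E\|b_k(v)A\|^2\le\eta_k\|A\|^2$ for every law of $v$ allowed by $\kappa$.

(iii) There are $\epsilon_0,\gamma>0$, independent of $N$, such that
$$\nu\sum_{k\in\Lambda}\|k\|^{2s}\alpha_k\le L^2-\epsilon_0,\qquad\nu\max_{k\in\Lambda}\|k\|^{2s}\alpha_k\le N^{-\gamma}.$$

Then
$$\mathcal R_N(\mathcal P,\kappa)\ge\nu\sum_{k\in\Lambda}\frac1{1+\alpha_k^{-1}+n\eta_k}-o(N^{-1}). \tag{15}$$

**Proof.** Fix a strategy. Projecting $\widehat M$ in $L^2$ onto the closed convex set of fields with values between $m_1I$ and $m_2I$ does not increase the loss on $\mathcal P$. It may therefore be assumed that $\widehat M$ lies in this set.

Draw the $K_k$ as independent centered Gaussian vectors in $\mathcal U$, with covariances $T_k\triangleq\alpha_k\sigma^2N^{-1}\mathcal A_*^{-1}$. Then $\operatorname{tr}T_k=\nu\alpha_k$. For the plant in (i), the data satisfy
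$$y_t-m_0a_t=\sum_{k\in\Lambda}H_k(x_t)K_k+\sigma w_t,\qquad H_k(x)A\triangleq\phi_k(q)Aa+\phi_{-k}(q)\,b_k(v)A .$$
The rule that selects $x_t$ depends only on the observed past, so it cancels from Bayes' formula. The posterior is thus Gaussian with precision $T^{-1}+J$. Here $T$ is block diagonal with blocks $T_k$, and $J$ has blocks $J_{kl}=\sigma^{-2}\sum_tH_k(x_t)^*H_l(x_t)$.

A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. The trace of the inverse is also convex. Pairing $k$ with $-k$ and applying Jensen's inequality gives
$$\mathbb E\|\widehat M-M\|_{L^2}^2\ge\mathbb E\operatorname{tr}(T^{-1}+J)^{-1}\ge\sum_{k\in\Lambda}\operatorname{tr}\Big(T_k^{-1}+\tfrac12\mathbb E[J_{kk}+J_{-k,-k}]\Big)^{-1}, \tag{16}$$
where the expectations include the prior. Since $b_{-k}=-b_k$, the cross terms cancel, and (1) yields
$$\|H_k(x)A\|^2+\|H_{-k}(x)A\|^2=2\|Aa\|^2+2\|b_k(v)A\|^2 .$$
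Let $\bar\Sigma\triangleq N^{-1}\sum_t\mathbb E\,a_ta_t^\top$, so that $\operatorname{tr}\bar\Sigma\le1$. By (ii), the $k$th operator inverted in (16) is at most $N\sigma^{-2}\mathcal A_{\Sigma_k}$, where
$$\Sigma_k\triangleq\alpha_k^{-1}\Sigma_*+\bar\Sigma+\eta_kI .$$
By (9), the $k$th term of (16) is at least $\nu/(1+\alpha_k^{-1}+n\eta_k)$.

It remains to remove the event $|K|_s>L$. Write $|K|_s^2=\sum_i\lambda_i\zeta_i^2$ with independent standard Gaussian $\zeta_i$. By (iii), $\sum_i\lambda_i\le L^2-\epsilon_0$ and $\lambda_i\le N^{-\gamma}$. For $0\le u\le1/4$, $\mathbb E\,e^{u(\zeta_i^2-1)}\le e^{2u^2}$. Markov's inequality applied to $\exp\big(N^{\gamma/2}\sum_i\lambda_i(\zeta_i^2-1)\big)$ then gives, for large $N$,
$$\Pr(|K|_s>L)\le\exp\big(2L^2-\epsilon_0N^{\gamma/2}\big).$$
Also, $\|\widehat M-M\|_{L^2}\le c+|K|_s$, which has a bounded fourth moment. By the Cauchy-Schwarz inequality, the event contributes $o(N^{-1})$ to the left side of (16), uniformly over strategies. Outside the event the plant belongs to $\mathcal P$, and (15) follows. ∎

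The first two theorems use the same weights. With $R$ from (11) and $\epsilon\in(0,1)$, let
$$\Lambda=\{k:\epsilon R\le\|k\|<R\},\qquad\alpha_k=(R/\|k\|)^s-1. \tag{17}$$
By (3) and (11),
$$\nu\sum_{k\in\Lambda}\|k\|^{2s}\alpha_k\to L^2\,\frac{\int_\epsilon^1(u^s-u^{2s})u^{n-1}du}{\int_0^1(u^s-u^{2s})u^{n-1}du}<L^2 .$$
Each term of this sum is at most $\nu R^{2s}=cR^{-n}$, so (iii) holds. By (2), $m_1I\preceq m_0I+K\preceq m_2I$ for large $N$ whenever $|K|_s\le L$.

Since $(1+\alpha_k^{-1})^{-1}=1-(\|k\|/R)^s$, if $\max_k\eta_k\to0$ then the right side of (15) is asymptotic to
$$\nu R^n\,n\omega_n\int_\epsilon^1(1-u^s)u^{n-1}du .$$
The ratio of this quantity to $\Pi(\nu)$ tends to one as $\epsilon\to0$. Thus, to prove $\mathcal R_N\ge(1-o(1))\Pi(\nu)$, it suffices to find for each $\epsilon$ a map $C[K]$ that satisfies (i) and (ii) with $\max_k\eta_k\to0$.

**Theorem 1.** Let $s>n/2+9$ and $1\le\kappa<\infty$. For every incomplete probe set $\Xi$,
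$$\mathcal R_N(\mathcal P_\Xi,\kappa)\sim\mathcal R_N(\mathcal P_\emptyset,\kappa)\sim\Pi(\sigma^2V_0/N).$$

**Proof.** Since $\mathcal P_\Xi\subseteq\mathcal P_\emptyset$, Lemma 3 with no probes bounds both risks from above.

For the lower bound on $\mathcal P_\Xi$, take $\mathcal U=\mathbb S$ and the weights (17). Choose $\beta>0$ with $2\beta<s-n/2-9$, and set $\delta=R^{-4-\beta}$. Let $C[K]$ be the matrix (7) with $M=m_0I+K$ and $C=0$. It is linear in $K$ and satisfies (5). If $|K|_s\le L$, then by (2) and Lemma 1(b) its supremum and Lipschitz constant are at most
$$c\big(\delta^{-2}R^{1+n/2-s}+\delta^{-1}R^{2+n/2-s}\big)\le cR^{9+2\beta+n/2-s}\to0 .$$
This proves (i).

By Lemma 1(a), $C[K]v=\frac12\chi(v)\dot Kv$, so that $b_k(v)A=\frac12\chi(v)(k^\top v)Av$. By Lemma 1(c), every allowed law of $v$ gives probability at most $c\kappa\sqrt\delta$ to the set $\{\chi\ne0\}$. Hence (ii) holds with
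$$\eta_k=c\kappa R^2\sqrt\delta=c\kappa R^{-\beta/2}\to0 .\qquad∎$$

**Theorem 2.** Let $s>n/2+2$. For every incomplete probe set $\Xi$,
$$\mathcal R_N(\mathcal P_\Xi,\infty)\sim\Pi\big(\sigma^2V(\mathcal U_\Xi)/N\big).$$
Moreover, $\mathcal R_N(\mathcal P_\emptyset,\kappa)\sim\Pi(\sigma^2V_0/N)$ for every $\kappa\in[1,\infty]$. Under unrestricted excitation, the probes are therefore asymptotically equivalent to multiplying the sample size by $V_0/V(\mathcal U_\Xi)$. This factor equals $V_0/V_1$ for one probe, and is at most $(1-m/d_n)^{-2}$ for $m<d_n$ probes.

**Proof.** The upper bounds are given by Lemma 3. For the lower bound, take $\mathcal U=\mathcal U_\Xi$, the weights (17), and $C[K]=0$. Since $K$ has values in $\mathcal U_\Xi$, $\xi_j^\top\dot K\xi_j=0$ and (5) holds. Thus (i) and (ii) hold with $\eta_k=0$, for every $\kappa$. The baseline is the case $\Xi=\emptyset$. The remaining claims follow from Lemma 2 and $\dim\mathcal U_\Xi\ge d_n-m$. ∎

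**Theorem 3.** Let $s>n/2+2$ and $\kappa\in[1,\infty]$. There are constants $c_1,c_2>0$ such that, for all large $N$ and every complete probe set $\Xi$,
$$c_1\Psi_N\le\mathcal R_N(\mathcal P_{\rm EL},\kappa)\le\mathcal R_N(\mathcal P_\Xi,\kappa)\le\mathcal R_N(\mathcal P_{\rm vel},\kappa)\le c_2\Psi_N .$$

**Proof.** The middle inequalities follow from the inclusions between the classes, and the last is Lemma 4. For the first, apply Lemma 5 with $\mathcal U=\mathbb S$ and
$$R=\epsilon N^{1/(2s+n-2)},\qquad\Lambda=\{k:\sqrt R\le\|k\|<R\},\qquad\alpha_k=\|k\|^{-2}.$$
Let $C[K]$ be the Christoffel matrix (6) of $m_0I+K$. By (2), $\|K\|_{C^2}\to0$ uniformly over $|K|_s\le L$, so (i) holds. By (1) and (6),
$$b_k(v)A=(k^\top v)Av-\tfrac12(v^\top Av)\,k ,$$
so (ii) holds with $\eta_k=\frac94\|k\|^2$.

The sum in (iii) is at most $c'\nu R^{2s+n-2}=c'\sigma^2V_0\,\epsilon^{2s+n-2}$, where $c'$ depends only on $n$. This is below $L^2/2$ for small fixed $\epsilon$. Each term is at most $\nu R^{2s-2}=cR^{-n}$, so (iii) holds. Therefore
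$$\mathcal R_N(\mathcal P_{\rm EL},\kappa)\ge\frac cN\sum_{k\in\Lambda}\|k\|^{-2}-o(N^{-1}).$$
The sum has order $\log R$ for $n=2$ and order $R^{n-2}$ for $n\ge3$, which gives the claim. ∎

**Remark 2.** Theorems 1 and 2 limit what can be guaranteed from the probed identities. Their least favorable plants satisfy (5) but not the full skew-symmetry property. By Theorem 3 this is unavoidable, since an estimator that exploits the full property attains a faster rate. Corollary 1, in contrast, applies directly to data from a Lagrangian plant.

**Remark 3.** The lower bound in Theorem 2 uses only plants with $C=G=F=0$. That theorem is therefore unchanged if $C$ is known to be linear in the velocity, or if $G$ and $F$ are known to vanish. The proof of Theorem 1 does use nonlinear dependence of $C$ on the velocity. Its smoothness threshold $n/2+9$ is not claimed to be optimal.

## 5 Numerical Evaluation

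By Theorem 2, under the best possible excitation one fixed probe reduces the asymptotic minimax root mean square (RMS) inertia error by the fraction
$$1-(V_1/V_0)^{s/(2s+n)} .$$
This fraction increases with $s$ to the ceiling $1-\sqrt{V_1/V_0}$. Table 1 evaluates these closed-form expressions.

**Table 1.** Value of one fixed probe under optimal excitation (rounded).

| Joints $n$ | $V_0$ | $V_1$ | Sample-size factor | Ceiling on RMS reduction | Probes in a smallest complete set |
|---|---|---|---|---|---|
| 2 | 6 | 3 | 2 | 29.29% | 3 |
| 3 | 18 | 13.93 | 1.292 | 12.03% | 6 |
| 4 | 40 | 34.97 | 1.144 | 6.50% | 10 |
| 6 | 126 | 118.99 | 1.059 | 2.82% | 21 |
| 7 | 196 | 187.99 | 1.043 | 2.06% | 28 |

Under the hypotheses of Theorem 1, the sample-size factor is one in every row. For a six-joint arm it remains one with any 20 fixed probes. With 21 probes that form a complete set, or with the velocity probe, the ratio of the risk to the baseline risk tends to zero.

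The percentages in [3] concern one plant, a finite horizon, and noise on the kinematic measurements, so they neither test nor contradict Table 1. The reference in that simulation moves along $[1,1]^\top$. If the reported gain $\xi=0.4$ denotes $0.4\,[1,1]^\top$, the reference velocity is always parallel to the probe. This is the exceptional direction identified after Corollary 1.

## 6 Conclusions

The asymptotic value of constant skew-symmetry probes for inertia estimation is determined for revolute systems with exact kinematics and Gaussian torque noise. For diffuse velocities and sufficiently smooth inertia, an incomplete probe set is absorbed by the Coriolis model and gives no improvement. With unrestricted excitation it gives an exactly determined constant factor. For one probe, the resulting RMS reduction is below 29.3% for two joints and below 2.9% for six. Replacing the constant probe by the velocity changes the rate of convergence, and no further Lagrangian information improves its order. The optimal estimators constructed here are Fourier series. Whether a Lyapunov-based network adaptation law with the probe $\xi=\dot q$ attains the same rate is not settled by these results.
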